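# Which Algorithms Are CCCP After a Change of Variables?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuille and Rangarajan showed that Generalized Iterative Scaling and Sinkhorn's algorithm become instances of the Concave-Convex Procedure (CCCP) once their variables are changed. We determine which smooth invertible descent algorithms with nonresonant fixed points share this property. Two conditions are necessary and sufficient. The Jacobians at the fixed points must be diagonalizable with positive eigenvalues. The algorithm must also admit a *damping*, which shrinks its step to zero while preserving invertibility and descent. When these hold, the convex part can be taken to be quadratic. So such a CCCP algorithm is exactly gradient descent, on a new energy, in a single coordinate system covering all its minima and saddles. In every dimension $n\ge2$ we also construct a variational bounding algorithm, with smooth strongly convex bounds, which is CCCP near each fixed point but is not CCCP in any global coordinates.

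## 1 Introduction

This paper characterizes the discrete time dynamical systems which can be turned into CCCP by a change of variables. CCCP (Yuille and Rangarajan 2003), a smooth form of the DC algorithm (Pham Dinh and Le Thi 1997), splits an energy into convex and concave parts and matches their gradients. Yuille and Rangarajan found coordinates in which two classical scaling algorithms take this form. They also described variational bounding (Lange, Hunter and Yang 2000) as a more general technique. It is natural to ask how far changing variables can go, and whether it erases that difference.

We show that, beyond a local condition at the fixed points, the only obstruction is topological. One attraction of CCCP is that it has no step size. Yet the algorithms which are CCCP in disguise are those into which a step size can be inserted and turned down to zero. All of them are also ordinary gradient descent in disguise.

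The closest earlier results are of three kinds. First, a flow with a Lyapunov function is, under conditions at its equilibria, a gradient flow for some Riemannian metric (Bárta, Chill and Fašangová 2012, Brooks and Maas 2022). Discrete updates can likewise be written as preconditioned gradient steps (Shoji, Suzuki and Kozachkov 2024), and a damped DC algorithm tends to a gradient flow for a Hessian metric (Niu 2026). These metrics are in general curved, so no choice of coordinates makes them Euclidean. Second, certain mirror descent methods are reparameterized gradient descent, exactly in continuous time (Amid and Warmuth 2020) and approximately in discrete time (Ghai, Lu and Hazan 2022). Third, linearization (Sternberg 1958) answers our question near one fixed point, and hence on one basin of attraction.

Our result is exact in discrete time, is global, uses the Euclidean metric, and adds no variables. Unlike the first two kinds of result, it replaces the energy by another one. We will see that this cannot be avoided in general.

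Section (2) states the characterization and section (3) applies it to examples. Section (4) separates variational bounding from CCCP. Sections (5) and (6) construct the change of variables.

## 2 Damping and the Main Results

This section contains three theorems. Theorem 1 gives a necessary condition for being CCCP, Theorem 2 gives its converse, and Theorem 3 combines them.

Throughout, $n\ge2$, smooth means $C^\infty$, and $\Omega\subset\mathbb R^n$ is open and convex. An *algorithm* is a smooth embedding $T:\Omega\to\Omega$, that is, an injective map with invertible Jacobian $DT$. An *energy* is a smooth function with compact sublevel sets and finitely many critical points, all nondegenerate. We say that $T$ is *CCCP* for $E=f-g$ if $f$ and $g$ are smooth with positive definite Hessians and

$$\nabla f(Tx)=\nabla g(x). \tag{1}$$

A *gradient map* is a smooth map whose Jacobian is symmetric and positive definite. On $\mathbb R^n$ such a map is $\nabla g$ for a convex $g$. It is CCCP with $f=|x|^2/2$, and it is gradient descent with unit step on $|x|^2/2-g$.

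**Definition 1.** *A damping of $T$ for an energy $E$ is a smooth family of algorithms $T_s$, $0\le s\le1$, with $T_0=\mathrm{id}$ and $T_1=T$, such that:*

*(i) at each critical point $p$ of $E$, we have $T_sp=p$ and $DT_s(p)=(1-s)I+sDT(p)$;*

*(ii) for each compact set there is $c>0$ such that, for all $s$ and all $x$ in that set,*

$$E(T_sx)\le E(x)-cs|\nabla E(x)|^2. \tag{2}$$

Condition (2) is the usual sufficient decrease rule. It implies that the fixed points of $T$ are exactly the critical points of $E$. Having a damping is unaffected by a change of variables.

**Theorem 1.** *If $T$ is CCCP for an energy $E$, then $T_s=(1-s)\,\mathrm{id}+sT$ is a damping. Moreover $DT(x)$ is diagonalizable with positive eigenvalues for every $x$.*

Proof. The matrix $DT(x)=\nabla^2f(Tx)^{-1}\nabla^2g(x)$ is a product of two positive definite matrices. This gives the second claim and shows that $DT_s$ is invertible. For $x\ne y$ put $w=\nabla g(x)-\nabla g(y)=\nabla f(Tx)-\nabla f(Ty)$. By strict convexity, $w$ has positive inner product with both $x-y$ and $Tx-Ty$. Hence $T_sx\ne T_sy$.

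The convex function $Q(z)=f(z)-g(x)-\nabla g(x)\cdot(z-x)$ lies above $E$, touches it at $x$, and is minimized at $Tx$. Therefore

$$E(T_sx)\le E(x)-s\{Q(x)-Q(Tx)\}. \tag{3}$$

For $x$ in a compact set, $Q(x)-Q(Tx)\ge c'|x-Tx|^2\ge c|\nabla Q(x)|^2$. Finally $\nabla Q(x)=\nabla E(x)$. ∎

**Theorem 2.** *Suppose that $T$ has a damping for some energy, and that near each fixed point it is a gradient map in some local coordinates. Then there are a smooth embedding $\phi:\Omega\to\mathbb R^n$ and an energy $F$ on $\mathbb R^n$, with $\nabla^2F\prec I$, such that*

$$\phi(Tx)=\phi(x)-\nabla F(\phi(x))\quad\text{for all }x\in\Omega. \tag{4}$$

*The critical points of $F$ are the images of the fixed points of $T$. If $T$ is onto then so is $\phi$.*

The proof occupies sections (5) and (6). The local hypothesis is usually easy to check. A fixed point is *nonresonant* if the eigenvalues of its Jacobian satisfy $\lambda_i\ne\lambda_1^{m_1}\cdots\lambda_n^{m_n}$ for all $i$ and all integers $m_j\ge0$ with $\sum_j m_j\ge2$. This excludes a null set of positive spectra. Sternberg (1958) proved that near a nonresonant fixed point a smooth local diffeomorphism is smoothly conjugate to its linear part.

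**Theorem 3.** *Let $T$ be a diffeomorphism of $\mathbb R^n$ whose fixed points are nonresonant. The following are equivalent.*

*(a) After a smooth change of variables, $T$ is CCCP for some energy.*

*(b) After a smooth change of variables, $T$ is $y\mapsto y-\nabla F(y)$ for some energy $F$ on $\mathbb R^n$ with $\nabla^2F\prec I$.*

*(c) $T$ has a damping for some energy, and its Jacobian at each fixed point is diagonalizable with positive eigenvalues.*

Proof. Statement (b) is a special case of (a), and (a) implies (c) by Theorem 1. Under (c), Sternberg's theorem makes $T$ locally a positive diagonal linear map, which is a gradient map. Theorem 2 then gives (b). ∎

The same argument gives (4) for every CCCP algorithm for an energy, onto or not, whose fixed points are nonresonant.

The energy cannot always be retained in Theorem 2. If $T$ is CCCP for $E$, then $\nabla^2E(p)DT(p)$ is symmetric at each fixed point, and this property does not depend on the coordinates. It fails for $E=|x|^2/2$ and $T(x_1,x_2)=(x_1/2+x_2/4,\;x_2/3)$, although this pair satisfies the hypotheses of the theorem.

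## 3 Examples

This section applies the results to three families of algorithms. In each example we assume that the fixed points are nonresonant.

**Example 1.** *The mean field Potts model. Here $E(x)=\frac12x^TCx+\theta\cdot x+\beta^{-1}\sum_{ia}x_{ia}\log x_{ia}$, with $C$ negative definite, on the relative interior of a product of simplices. The parallel softmax update has the form (4).*

Discussion. The update is CCCP with the entropy term as its convex part (Yuille and Rangarajan 2003). Its image lies in a set $\{x_{ia}\ge2\eta\}$ with $\eta>0$. Nonresonance makes the critical points nondegenerate, so there are finitely many.

To make the sublevel sets compact, add to $E$ a smooth convex barrier $b\ge0$ which vanishes on $\{x_{ia}\ge\eta\}$. Since $b(T_sx)\le(1-s)b(x)$, inequality (3) holds with $E+b$ in place of $E$. So $E+b$ has no new critical points, and $T_s$ is a damping for it. Theorem 2 now applies, however many memories the network stores.

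**Example 2.** *Mirror descent on an energy $E$, given by $\nabla f(Tx)=\nabla f(x)-\eta\nabla E(x)$, has the form (4) whenever $f$ and $f-\eta E$ have positive definite Hessians.*

Discussion. This is equation (1) with $g=f-\eta E$. The metric $\nabla^2f$ may be curved and the step $\eta$ need not be small. EM for exponential families is mirror descent with $\eta=1$ (Kunstner, Kumar and Schmidt 2021), so it is covered under the same conditions.

**Example 3.** *Variational bounding with a monotone update. Let $E$ be an energy. Let $Q(z|x)\ge E(z)$ be smooth, with $Q(x|x)=E(x)$ and $\nabla_z^2Q\succ0$, and let $Tx$ minimize $Q(\cdot|x)$. If $DT$ has positive definite symmetric part everywhere, then $T$ has the form (4).*

Discussion. The maps $(1-s)\,\mathrm{id}+sT$ are strictly monotone embeddings, and the proof of (3) applies to $Q(\cdot|x)$. So they form a damping. At a fixed point put $B=\nabla_z^2(Q-E)\succeq0$. Differentiating $\nabla_z(Q-E)(x|x)=0$ and $\nabla_zQ(Tx|x)=0$ gives $DT=(\nabla_z^2Q)^{-1}B$. Since $DT$ is invertible, $B\succ0$. Hence $DT$ is diagonalizable there with positive eigenvalues.

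## 4 Variational Bounding Beyond CCCP

This section shows that some global hypothesis is needed in Example 3 and in Theorem 2.

**Theorem 4.** *For each $n\ge2$ there are an energy $E$ on $\mathbb R^n$ with three critical points and smooth bounds $Q(z|x)\ge E(z)$, with $Q(x|x)=E(x)$ and $\nabla_z^2Q\succeq I/2$, with the following properties. The map $Tx=\arg\min_zQ(z|x)$ is a diffeomorphism and is a gradient map near each fixed point. There is no smooth embedding $\phi:\mathbb R^n\to\mathbb R^n$ for which $\phi T\phi^{-1}$ satisfies (1), for any $f$ and $g$ with positive definite Hessians. This failure persists under $C^1$-small perturbations of $T$.*

Proof. Let $\mathcal P$ be the set of matrices whose eigenvalues are all real and positive. It is invariant under conjugation and star-shaped about $I$. Let $p,q$ be fixed points with Jacobians in $\mathcal P$. Form a loop of invertible matrices by going straight from $I$ to $DT(p)$, following $DT$ along the segment $[p,q]$, and returning straight to $I$. Call its homotopy class the *twist*.

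If $\phi T\phi^{-1}$ satisfies (1), then $D\phi(Tx)DT(x)D\phi(x)^{-1}\in\mathcal P$ for every $x$. For $0\le\rho\le1$, the path

$$x\mapsto D\phi(\rho\,Tx)\,DT(x)\,D\phi(\rho x)^{-1},\qquad x\in[p,q],$$

has its endpoints in $\mathcal P$. At $\rho=1$ it lies in $\mathcal P$, and at $\rho=0$ it is a constant conjugate of $DT$. So the twist is trivial. It suffices to build an example with nontrivial twist.

Fix $0<\lambda\le1/10$. Choose a smooth $\gamma$ with $\gamma''\ge\lambda$, with $\gamma(t)=\lambda t^2/2$ for $t\le1$ and $\gamma''=\lambda$ for large $t$, and such that $\gamma'(t)=t$ has exactly three roots, all simple. Put

$$g(x)=\gamma(x_1)+\tfrac\lambda2\textstyle\sum_{i\ge2}x_i^2,\qquad E=\tfrac12|x|^2-g.$$

Let $W$ rotate $x$ in the first two coordinates by an angle $\vartheta(|x|)$, where $\vartheta$ is smooth, equal to $2\pi$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. Set $T=\nabla g\circ W$.

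Take $p=0$ and let $q$ be the other minimum. In the unit ball, $DT$ is $\lambda$ times the rotation by $\vartheta$ times $I+N$. Here $N$ is nilpotent, because it is the product of an angular vector and a radial covector, and it vanishes where $\vartheta'=0$. Outside the ball $DT$ is positive definite. Shrinking $N$ to zero shows that the twist is one full rotation. This generates $\pi_1(SO(n))$, which is $\mathbb Z$ for $n=2$ and $\mathbb Z/2$ for $n\ge3$.

It remains to supply the bounds. Let $\zeta$ be a cutoff with values in $[0,1]$, equal to 1 near 0 and supported in the ball of radius $1/20$. With $v=\nabla g(x)-Tx$, define

$$Q(z|x)=\tfrac12|z|^2-g(x)-\nabla g(x)\cdot(z-x)+v\cdot(z-Tx)\,\zeta(z-Tx).$$

The vector $v$ vanishes unless $\frac12\le|x|\le1$, and there $|v|\le2\lambda|x|$. Where the last term is nonzero, its size is at most $0.2\lambda|x|^2$, and $|z-x|\ge0.8|x|$. The other terms exceed $E(z)$ by at least $\frac\lambda2|z-x|^2$, which is then at least $0.32\lambda|x|^2$. So $Q\ge E$ and $Q(x|x)=E(x)$. Also $\nabla_zQ(Tx|x)=0$ and $\nabla_z^2Q=I+O(\lambda)$, so a small $\lambda$ works.

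After a $C^1$-small perturbation, $p$ and $q$ persist. Either one of their Jacobians leaves $\mathcal P$ or the twist is unchanged. Both cases exclude (1). ∎

## 5 Steering Orbits by Gradient Steps

This section proves that gradient steps can rearrange the orbits crossing a hypersurface in any way isotopic to the identity, within an arbitrarily thin layer. Three lemmas lead to this result, which is Theorem 5.

We write $\mathrm{Diff}_0(U)$ for the diffeomorphisms joined to the identity by a smooth isotopy with compact support in $U$. We use the isotopy extension theorem (Hirsch 1976) and *fragmentation* (Palis and Smale 1970, Banyaga 1997). The latter says the following. If open sets $U_1,\dots,U_q$ cover a compact set $K$, then each diffeomorphism supported in $K$ and sufficiently $C^1$-close to the identity is a product $a_q\cdots a_1$ with $a_i\in\mathrm{Diff}_0(U_i)$. The factors tend to the identity in $C^r$, $r\ge1$, as the diffeomorphism does.

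### 5.1 Passages

Let $\Sigma\subset\mathbb R^n$ be a compact hypersurface without boundary, with unit normal $\nu$. For an open interval $J$ close enough to 0, the map $(\sigma,t)\mapsto\sigma+t\nu(\sigma)$ identifies $\Sigma\times J$ with an open subset of $\mathbb R^n$, called a *collar*.

A map $(\sigma,t)\mapsto(\sigma,\kappa(t))$ with $\kappa'>0$ is a gradient map wherever $t,\kappa(t)\in J$. Indeed, its Jacobian is diagonal and positive in the orthonormal frame formed by $\nu$ and the principal directions. The case $\kappa(t)=t-\epsilon$ is the *slide* with step $\epsilon$.

**Definition 2.** *A passage in $\Sigma\times J$, with steps $\epsilon$ and $\epsilon'$, is a diffeomorphism $R$ of $\Sigma\times\mathbb R$ such that, for some $a<b$ with $[a-\epsilon',b]\subset J$:*

*(i) $R$ is the slide with step $\epsilon$ for $t\ge b$, and the slide with step $\epsilon'$ for $t\le a$;*

*(ii) $R$ is a gradient map for $a\le t\le b$;*

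*(iii) along every orbit, $t$ runs from $+\infty$ to $-\infty$.*

*Its transition is the diffeomorphism $h(\sigma,\tau)=(\sigma',\tau')$ of $\Sigma\times\mathbb R$ defined by*

$$R^{2k}(\sigma,\epsilon(\tau+k))=(\sigma',\epsilon'(\tau'-k))\quad\text{for all large }k. \tag{5}$$

Transitions commute with $\tau\mapsto\tau+1$. We identify two of them if they differ by an integer translation of $\tau$. Passages in disjoint intervals with matching steps can be stacked, and their transitions compose.

Steps can always be made to match. Take an increasing diffeomorphism $\theta$ of $\mathbb R$ which equals $t/\epsilon$ above a short interval and $t/\epsilon'-m$ below it, where $m$ is a large integer. Then $\kappa=\theta^{-1}(\theta-1)$ defines a passage with steps $\epsilon,\epsilon'$ and trivial transition. This *change of step* fits in any interval longer than $\epsilon+\epsilon'$.

Let $\mathcal D$ be the group of diffeomorphisms of $\Sigma\times\mathbb R$ joined to the identity by a smooth isotopy commuting with $\tau\mapsto\tau+1$. For open $U\subset\Sigma$, let $\mathcal D(U)$ be the subgroup for which the isotopy can be supported over a compact subset of $U$. Fragmentation applies to these groups through the quotient $\Sigma\times\mathbb R/\mathbb Z$.

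### 5.2 Flat Patches

Abdelgalil and Georgiou (2026b) factor diffeomorphisms isotopic to the identity into optimal transport maps. We need a Euclidean version with control of supports, and give a direct proof.

**Lemma 1.** *Let $O\subset\mathbb R^n$ be open. Every element of $\mathrm{Diff}_0(O)$ is a finite composition of gradient maps, each equal to the identity outside a compact subset of $O$.*

Proof. The inverse of such a gradient map is another one, so their compositions form a group $\mathcal G$. By fragmentation it suffices to show that each point of $O$, say 0, is the centre of a cube $C_0$ such that $\mathcal G$ contains every diffeomorphism supported in $C_0$ and sufficiently $C^2$-close to the identity. Changing one coordinate at a time factors such a diffeomorphism into $n$ *shears* $\mathrm{id}+a\,\mathbf e_i$, with $a$ supported in $C_0$ and $C^2$-small. So we fix $i$ and treat one shear.

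First, any positive definite matrix $A$ agrees near 0 with an element of $\mathcal G$ supported in any given small ball about 0. To see this, cut off the quadratic potential of $A^{1/m}-I$ for large $m$, add its gradient to the identity, and take the $m$-th power.

Now let $A=I+\mathbf e_i\mathbf e_i^T$. If $u$ is $C^2$-small and supported in a small enough cube $C$ about 0, it follows that

$$\mathrm{id}+A\nabla u=A^{1/2}\circ\{\mathrm{id}+\nabla(u\circ A^{1/2})\}\circ A^{-1/2}\in\mathcal G.$$

Given a $C^2$-small $v$ supported in $C$, define $u(x)=v(y)-\frac12|\nabla v(y)|^2$ where $x=y-\nabla v(y)$. Then $u$ is $C^2$-small, is supported in $C$, and satisfies $\nabla u(x)=\nabla v(y)$. Hence

$$(\mathrm{id}+A\nabla u)\circ(\mathrm{id}-\nabla v)=\mathrm{id}+(\partial_iv)\,\mathbf e_i.$$

So $\mathcal G$ contains every small shear supported in $C$ whose displacement integrates to zero on each line parallel to $\mathbf e_i$.

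To remove this restriction, fix points $\pm q\mathbf e_i$ inside $C$, a narrow bump $\beta$ of integral one, and a much smaller cube $C_0$. Let $a$ be small and supported in $C_0$, with line integrals $\mu(x')$, where $x'$ denotes the other coordinates. The shear with displacement $\frac13\mu(x')\{\beta(x_i+q)-\beta(x_i-q)\}$ lies in $\mathcal G$. Conjugate it by an element of $\mathcal G$ which is supported near $q\mathbf e_i$ and doubles $x_i-q$ on the bump there. This multiplies the integral of that bump by four. We obtain a shear in $\mathcal G$ with line integrals $-\mu$, supported away from $C_0$. Its composition with $\mathrm{id}+a\,\mathbf e_i$ has zero line integrals and so lies in $\mathcal G$. Hence $\mathrm{id}+a\,\mathbf e_i\in\mathcal G$. ∎

The point of the next lemma is that the room required does not depend on $h$.

**Lemma 2.** *There is $L=L(n)$ with the following property. Suppose that $\Sigma$ contains a flat $(n-1)$-disc $\Delta_{2r}$ of radius $2r$, that $\Delta_r$ is the concentric open disc of radius $r$, and that $|J|\ge Lr$. Then for each $\epsilon\le r$, every $h\in\mathcal D(\Delta_r)$ is the transition of a passage in $\Sigma\times J$ with both steps $\epsilon$.*

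Proof. Rescale so that $r=1$. By fragmentation and Lemma 1, any $h\in\mathcal D(\Delta_2)$ is a composition of periodic extensions of gradient maps $a_1,\dots,a_N$, applied in this order. Each is supported in a ball of diameter less than one in $\Delta_2\times\mathbb R$. Translate these balls by integers so that each lies more than one unit below the last.

Apply the translated maps, followed by the slide with step 1. Over $\Delta_2$ the slide is a Euclidean translation, so the result is a gradient map. It is a passage with transition $h$, in any collar of at least some finite length $\ell(h)$.

For $\rho\le1$, let $h^\rho\in\mathcal D(\Delta_{2\rho})$ be the conjugate of $h$ by $(\sigma,\tau)\mapsto(\rho\sigma,\tau)$. Scaling the construction realizes $h^\rho$ with step $\rho$ in length $\rho\,\ell(h)$.

Fix $c\in\mathcal D(\Delta_2)$ with $c(\sigma,\tau)=(\sigma/2,\tau)$ over $\Delta_1$. Put $c_j=c^\rho$ for $\rho=2^{-j}$. For $h\in\mathcal D(\Delta_1)$ we have

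$$h=c_0^{-1}\cdots c_{m-1}^{-1}\;h^{2^{-m}}\;c_{m-1}\cdots c_0.$$

Stack the corresponding passages. Their total length is at most $2\ell(c)+2\ell(c^{-1})+2^{-m}\ell(h)$. The changes of step between them, and to $\epsilon$ at both ends, have total length bounded by an absolute constant, since the steps form geometric sequences. Choose $m$ with $2^{-m}\ell(h)\le1$. ∎

### 5.3 Curved Collars

We will bring orbits to flat patches by a gradient flow. A *height function* is a smooth $G$ on $\Sigma\times J$ such that $\partial_tG>0$ and $G-t$ is constant near each end of $J$. Following $-\nabla G$ from top to bottom gives its *holonomy*, an element of $\mathrm{Diff}_0(\Sigma)$. Height functions on adjacent intervals can be stacked after adding constants.

The next proof uses the fact that gradient fields generate all vector fields under Lie brackets (Abdelgalil and Georgiou 2026a). We include a short verification.

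**Lemma 3.** *In any collar, the holonomies are $C^1$-dense in $\mathrm{Diff}_0(\Sigma)$.*

Proof. Write $\nabla_t$ for the gradient on the parallel hypersurface $\Sigma\times\{t\}$, and fix $t_0\in J$. For $\psi\in C^\infty(\Sigma)$ take $G=\alpha(t)+\chi(t)\psi(\sigma)$. Here $\chi\ge0$ is a bump with a plateau, supported within $\eta$ of $t_0$. Choose $\alpha'>0$, equal to one near the ends of $J$, so that $|\chi'|/\alpha'\le\eta$ and $\int\chi/\alpha'=1$. This is done by making $\alpha'$ large where $\chi$ varies and adjusting it on the plateau. For small $\eta$, $G$ is a height function whose flow lines obey

$$\frac{d\sigma}{dt}=\frac{\chi}{\alpha'}\cdot\frac{\nabla_t\psi}{1+\psi\chi'/\alpha'}.$$

As $\eta\to0$ its holonomy converges in $C^1$ to the time-one flow of $-\nabla_{t_0}\psi$. By stacking such layers near $t_0$, we approximate every element of the group generated by these flows, and hence of its $C^1$-closure $\Gamma$.

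Now write $\nabla$ for $\nabla_{t_0}$. By the product formulas for sums and commutators of flows, the smooth fields whose flows lie in $\Gamma$ form a Lie algebra. It contains $[\nabla a,\nabla(a^2/2)]=|\nabla a|^2\nabla a$. By polarization it contains

$$V(a,b,c)=(\nabla a\cdot\nabla b)\nabla c+(\nabla b\cdot\nabla c)\nabla a+(\nabla c\cdot\nabla a)\nabla b.$$

Let $x_1,\dots,x_n$ be the Euclidean coordinates restricted to the hypersurface. Then $\sum_i|\nabla x_i|^2=n-1$ and $\sum_i(\nabla x_i\cdot\nabla c)\nabla x_i=\nabla c$. So for any function $u$,

$$\sum_i\{V(ux_i,x_i,c)-V(u,x_i^2/2,c)\}=(n+1)\,u\nabla c.$$

Such fields span all vector fields, so $\Gamma$ contains all flows. Products of flows approximate any isotopy in $C^1$, which proves the lemma. ∎

**Theorem 5.** *If $|J|>4\epsilon$, then every $h\in\mathcal D$ is the transition of a passage in $\Sigma\times J$ with both steps $\epsilon$.*

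Proof. Leave room at both ends of $J$ for changes of step. It is then enough to realize $h$ in the remaining interval with a very small step $\eta$.

Cover $\Sigma$ by the interiors $U_1,\dots,U_q$ of smooth closed discs. Call $a_q\cdots a_1$ a *round* if $a_i\in\mathcal D(U_i)$. By fragmentation, every element of some $C^1$-neighbourhood $\mathcal N$ of the identity is a round. So $h$ is a product of some number $N_0$ of rounds.

Every *vertical* diffeomorphism $(\sigma,\tau+w(\sigma,\tau))$, with $w$ periodic in $\tau$, is also a round, however large $w$ is. Indeed, let $\{\rho_i\}$ be a partition of unity subordinate to the cover. The maps $v_i=(\sigma,\tau+(\rho_1+\dots+\rho_i)w)$ are diffeomorphisms, and $v_iv_{i-1}^{-1}\in\mathcal D(U_i)$.

Let $W_1,\dots,W_N$ list the cover $N_0+2$ times. Divide the interval into $2N+1$ layers, numbered from the top. In layer $2i$, choose a graph $\Sigma_i$ over $\Sigma$ which is flat near one point of the component containing $W_i$. It is obtained by bending a small piece of a parallel hypersurface onto its tangent plane.

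On this layer choose a height function which equals the signed distance to $\Sigma_i$, plus a constant, in a collar of $\Sigma_i$. This is possible because that distance increases with $t$ near $\Sigma_i$, and the constants at the two ends of the layer may be taken far apart. Then choose a flat disc $\Delta^{(i)}\subset\Sigma_i$ so small that Lemma 2 applies to it well inside that collar.

Next use Lemma 3 on the odd layers, working downwards. A closed disc can be isotoped into any open subset of its component. So we can choose layer $2i-1$ to make all flow lines starting in $\overline{W_i}$ pass through $\Delta^{(i)}$. Choose the last layer so that the total holonomy $\Pi$ satisfies $\Pi^{-1}\times\mathrm{id}\in\operatorname{int}\mathcal N$. This fixes a height function $G$.

For small $\eta$, the map $\mathrm{id}-\eta\nabla G$, extended by slides, is a passage. Let $k$ be its transition. Let $k_i:\Sigma\times\mathbb R\to\Sigma_i\times\mathbb R$ be the partial transition, defined as in (5), from the top to the collar of $\Sigma_i$, where the map is again a slide. On bounded time intervals Euler's method converges to the flow together with its first derivatives. Hence, for small $\eta$, $k_i$ maps $\overline{W_i}\times\mathbb R$ into $\Delta^{(i)}\times\mathbb R$. Also the $\Sigma$-component $k_\Sigma(\sigma,\tau)$ of $k$ converges in $C^1$ to $\Pi(\sigma)$.

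Thus, for small $\eta$, the map $\bar k(\sigma,\tau)=(k_\Sigma(\sigma,\tau),\tau)$ is a diffeomorphism with $\bar k^{-1}\in\mathcal N$, and $v=k\bar k^{-1}$ is vertical. It follows that

$$k^{-1}h=\bar k^{-1}v^{-1}h=a_N\cdots a_1,\qquad a_i\in\mathcal D(W_i).$$

By Lemma 2, insert in the collar of $\Sigma_i$ a passage with steps $\eta$ and transition $k_ia_ik_i^{-1}\in\mathcal D(\Delta^{(i)})$. The total transition becomes $k\,a_N\cdots a_1=h$. ∎

## 6 Constructing the Change of Variables

This section proves Theorem 2. We deform $T$ to a gradient map $S$, conjugate the two maps around each critical level, and repair the mismatches by Theorem 5. The mismatches are analogues of the Mather invariant. The idea of altering such an invariant by fragmenting it along orbits appears in Bonatti, Crovisier, Vago and Wilkinson (2008), where the perturbations are not required to be gradients.

Since $\Omega$ is diffeomorphic to $\mathbb R^n$, we take $\Omega=\mathbb R^n$. Let $P$ be the set of critical points of $E$, and let $E_1<\dots<E_m$ be the critical values. Choose $c_j\in(E_j,E_{j+1})$ and put $\Sigma_j=\{E=c_j\}$. Set $M=\{E\le E_m+1\}$ and $M'=\{E\le E_m+2\}$. A *descent map* is an embedding which fixes $P$ and strictly lowers $E$ at every other point of its domain.

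For small $\delta>0$, a *slow cutoff* at 0 is a smooth $\chi$ with values in $[0,1]$, equal to 1 near 0, supported in $|x|<\delta$, and satisfying $|x||\nabla\chi|+|x|^2\|\nabla^2\chi\|\le\delta$. A fixed smooth step function of $\eta\log|x|$, with $\eta$ small, gives one.

### 6.1 A Gradient Model

**Lemma 4.** *After changing the variables, and changing $E$ near $P$, we may assume that: (i) $T=\mathrm{id}-\nabla E$ near $P$; (ii) $E-c_j$ is the signed distance to $\Sigma_j$ in a collar of $\Sigma_j$; (iii) $\nabla^2E$ is bounded.*

Proof. Consider one fixed point, placed at 0. Euclidean isometries preserve gradient maps, so we may assume that the given local coordinates fix 0 and preserve orientation. They then agree near 0 with a diffeomorphism supported in a small ball. So we may assume that $T=\mathrm{id}-\nabla F_0$ near 0, with $F_0(0)=E(0)$.

Put $H=\nabla^2F_0(0)\prec I$. Definition 1 gives

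$$T_sx=x-s\{Hx+O(|x|^2)\},$$

and (2) forces $H$ to be nonsingular. Since $H^3\preceq H^2$,

$$F_0(T_sx)-F_0(x)\le-\tfrac s2|Hx|^2+O(s|x|^3). \tag{6}$$

So on a fixed small ball, both $E$ and $F_0$ fall by at least $cs|x|^2$.

Replace $E$ by $\chi F_0+(1-\chi)E$, with $\chi$ a slow cutoff. On that ball, the change of this function along a step is a convex combination of the two changes, plus $\{\chi(T_sx)-\chi(x)\}(F_0-E)(T_sx)$. Because $H\prec I$, the segment from $x$ to $T_sx$ stays at distance comparable to $|x|$ from 0. The extra term is therefore $O(\delta s|x|^2)$. For small $\delta$, inequality (2) survives on the ball, and so no new critical points appear.

Do this at every fixed point. By injectivity and compactness, for small $\delta$ no point of $M'$ outside the fixed balls is sent by any $T_s$ into the support of a cutoff. A point outside $M'$ which is sent there loses at least one unit of energy. So (2) survives on every compact set, which proves (i).

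For (ii), use the coordinates $(\sigma,E-c_j)$ in place of $(\sigma,t)$ near $\Sigma_j$, and interpolate to the identity along the normals.

For (iii), compose $E$ with $y\mapsto r(|y|)\,y/|y|$, where $r(0)=0$ and $r'=\omega(r)>0$, and $\omega=1$ on a long initial interval. For $|y|\ge1$, the first two derivatives of this map are $O(r'+|r''|+r/|y|)$. If $\omega$ and $\omega'$ decay fast enough, these offset the growth of $\nabla E$ and $\nabla^2E$. ∎

**Lemma 5.** *For every small $\epsilon>0$ there is a descent diffeomorphism $S$ of $\mathbb R^n$ which is a gradient map and equals $\mathrm{id}-\epsilon\nabla E$ outside an arbitrarily small neighbourhood of $P$. On $M'$ it is joined to $T$ by a smooth path of descent maps, all of which agree on one neighbourhood of $P$.*

Proof. Take slow cutoffs $\chi_p$ at the points $p\in P$, with $\delta\ll\epsilon$, and put

$$s(x)=\epsilon+(1-\epsilon)\sum_p\chi_p(x),\qquad \tilde T(x)=T_{s(x)}(x),$$

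$$S=\mathrm{id}-\nabla\Big\{\epsilon E+(1-\epsilon)\sum_p\chi_p\,(E-E(p))\Big\}.$$

Near $P$ we have $S=\tilde T=T$. First consider $R_u=(1-u)S+u\tilde T$, $0\le u\le1$, on a closed ball $B\supset M'$.

Let $X=\partial_sT_s|_{s=0}$. On $B$ we have $\nabla E\cdot X\le-c|\nabla E|^2$ by (2). Also $|\nabla E|$ is comparable there to the distance from $P$, and every $T_s$ fixes $P$. So $|X|=O(|\nabla E|)$, and outside the $\delta$-balls

$$R_ux=x+\epsilon\{uX-(1-u)\nabla E\}+O(\epsilon^2|\nabla E|),\qquad DR_u=I+O(\epsilon).$$

Hence $R_u$ lowers $E$ there when $\epsilon$ is small.

In the $\delta$-ball about a fixed point, placed at 0, the bounds on $\chi_p$ give

$$R_ux=x-s(x)Hx+O(\delta|x|),\qquad DR_u=I-s(x)H+O(\delta).$$

As in (6), $E(R_ux)-E(x)\le-\frac\epsilon2|Hx|^2+O(\delta|x|^2)$, which is negative for $x\ne0$.

In both regions $DR_u$ has positive definite symmetric part, so $R_u$ is an embedding of the convex set $B$. Outside $B$, the bounded Hessian shows that $S$ lowers $E$ and that $DS\succeq I/2$. Thus $S$ is the gradient of a strongly convex function, and so is a diffeomorphism.

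Next join $\tilde T$ to $T$ by the maps $x\mapsto T_{(1-u)s(x)+u}(x)$. They lower $E$ by (2), and the same Jacobian estimate gives them positive determinant in the $\delta$-balls. Each agrees with the embedding $T_{(1-u)\epsilon+u}$ outside those balls. Counting preimages by degree in each ball shows that it is an embedding too. Concatenate the two paths smoothly. ∎

### 6.2 Matching the Critical Levels

Let $R$ be a descent diffeomorphism of $\mathbb R^n$. Along a full orbit, the forward limit of $E$ is a critical value, and the backward limit is a critical value or $+\infty$. Let $X_j(R)$ be the union of the orbits whose forward limit is at most $E_j$ and whose backward limit is at least $E_j$.

Equivalently, these are the orbits meeting both $\{E<E_{j+1}\}$ and $\{E>E_{j-1}\}$, where $E_0=-\infty$ and $E_{m+1}=\infty$. So the $X_j$ are open. They cover $\mathbb R^n$, and $X_i\cap X_k\subset X_j$ for $i<j<k$. The overlap $O_j=X_j\cap X_{j+1}$ consists of the orbits which cross the levels between $E_j$ and $E_{j+1}$.

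Write $R\sim R'$ if there are diffeomorphisms $\phi_j:X_j(R)\to X_j(R')$ such that:

- each $\phi_j$ conjugates $R$ to $R'$;
- both $\phi_j$ and $\phi_{j+1}$ map $O_j(R)$ onto $O_j(R')$;
- each *mismatch* $\phi_j^{-1}\phi_{j+1}$ is smoothly isotopic to the identity through diffeomorphisms of $O_j(R)$ commuting with $R$.

Composing conjugacies shows that this relation is transitive.

We also use the following observation. If a descent map $R$ of $\mathbb R^n$ and a descent diffeomorphism $R'$ agree on $M$, then

$$\lim_{k\to\infty}R'^{-k}R^k \tag{7}$$

is an embedding which conjugates $R$ to $R'$. The sequence is locally eventually constant, because every orbit enters the interior of $M$ and stays there. If $R$ is onto then (7) is onto. In that case it preserves both limits of $E$, so $R\sim R'$.

**Lemma 6.** *There is a descent diffeomorphism $\hat T$ which equals $T$ on $M$ and satisfies $S\sim\hat T$.*

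Proof. Let $R_u$ now denote the whole path from $S$ to $T$ in Lemma 5. Extend the isotopy $S^{-1}R_u$ of $M'$ to a compactly supported isotopy $b_u$ of $\mathbb R^n$ with $b_0=\mathrm{id}$. Its support $K$ avoids $P$.

Let $\Psi$ be the flow of $-\beta(E)\nabla E/|\nabla E|^2$ for a long time, where $\beta$ is smooth and bounded, and $\beta(E)$ vanishes on $M$ and is positive outside it. We choose the time so that $\Psi$ carries $S(K)$ into $M'$. Then $\hat R_u=\Psi Sb_u$ are descent diffeomorphisms, equal to $R_u$ on $M$. By (7), $S\sim\hat R_0$. We put $\hat T=\hat R_1$ and show that $\hat R_0\sim\hat R_1$.

Near $K$, the drop $E-E\circ\hat R_u$ has a positive lower bound independent of $u$. Cover $K$ by small balls, cut the isotopy into short pieces, and fragment each piece. Every intermediate map is then uniformly close to some $\hat R_u$. So we pass from $\hat R_0$ to $\hat R_1$ by finitely many moves $R\mapsto R'=R\circ a$, where $a\in\mathrm{Diff}_0(\operatorname{int}B)$ for a closed ball $B$ satisfying

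$$\min_BE>e>\max_BE\circ R$$

for some regular value $e$. This inequality shows that $R'$ is again a descent map and that the sets $R^iB$, $i\in\mathbb Z$, are disjoint. It remains to prove $R\sim R'$ for one move.

Let $\phi^+$ equal $R^ia^{-1}R^{-i}$ on $R^iB$ for $i\le0$, and the identity elsewhere. Let $\phi^-$ equal $R^iaR^{-i}$ on $R^iB$ for $i\ge1$, and the identity elsewhere. Both are bijections, and substitution gives $\phi^\pm R=R'\phi^\pm$.

Suppose $E_j<e$. Each point of $X_j(R)$ has a neighbourhood whose forward iterates eventually lie in $\{E<e\}$. So the sets $R^iB$ with $i\le0$ are locally finite on $X_j(R)$, and $\phi^+$ is a local diffeomorphism there. It preserves forward limits of $E$. It alters only orbits through $B$, whose backward limits exceed $e$ under both maps. Hence it maps $X_j(R)$ onto $X_j(R')$, and we set $\phi_j=\phi^+$. Symmetrically, set $\phi_j=\phi^-$ if $E_j>e$.

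A mismatch occurs only when $E_j<e<E_{j+1}$. In that case $O_j(R)=O_j(R')$, and the mismatch equals $R^iaR^{-i}$ on $R^iB$ for every $i\in\mathbb Z$. These sets lie in $O_j$ and are locally finite there. An isotopy of $a$ to the identity within $B$ gives the required isotopy. ∎

### 6.3 Proof of Theorem 2

Take $S$ from Lemma 5, with $\epsilon$ small compared with the collars of Lemma 4. In those collars $S$ is the slide with step $\epsilon$. The coordinate $\tau=t/\epsilon$, extended by iteration, identifies $O_j(S)$ with $\Sigma_j\times\mathbb R$, and $S$ with $\tau\mapsto\tau-1$.

Lemma 6 gives conjugacies $\phi_j:X_j(S)\to X_j(\hat T)$ whose mismatches $h_j=\phi_j^{-1}\phi_{j+1}$ lie in $\mathcal D$. By Theorem 5, replace the slide in the collar of each $\Sigma_j$ by a passage with transition $h_j$. Transitions were specified up to integer translations. We remove this ambiguity by composing $\phi_2,\phi_3,\dots$ in turn with suitable powers of $S$.

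Call the resulting diffeomorphism $S'$. It is a gradient map on all of $\mathbb R^n$, so $S'=\mathrm{id}-\nabla F$ with $\nabla^2F\prec I$. Its fixed set is $P$. Up to constants, $F$ equals $E$ near $P$ and equals $\epsilon E$ outside a large ball. So $F$ is an energy.

An orbit of $S'$ which enters a passage leaves it at the bottom and never returns. Hence the sets $X_j(S')$ are defined as before and have the same intersection properties. On the region between consecutive passages which contains the level $E_j$, the maps $S$ and $S'$ agree. For either map, the orbits in $X_j$ are exactly those which visit this region, and each does so during a single interval of times. The identity on this region therefore extends by iteration to a conjugacy $\iota_j:X_j(S)\to X_j(S')$.

Equation (5) says that $\iota_{j+1}=\iota_jh_j$ on $O_j(S)$. Therefore

$$\iota_{j+1}\phi_{j+1}^{-1}=\iota_j\phi_j^{-1}\quad\text{on }O_j(\hat T).$$

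So the maps $\iota_j\phi_j^{-1}$ agree on all overlaps, and so do their inverses. They define a diffeomorphism of $\mathbb R^n$ which conjugates $\hat T$ to $S'$.

Finally, (7) gives an embedding which conjugates $T$ to $\hat T$. It fixes $P$, and it is onto if $T$ is. The composition of the two conjugacies is the required $\phi$. ∎

## 7 Conclusion

For smooth invertible algorithms with nonresonant fixed points, being CCCP in some coordinates amounts to a spectral condition at the fixed points together with the existence of a damping. Within this class, changes of variables remove the distinction between CCCP and gradient descent. They do not remove the distinction between CCCP and variational bounding.

The result has limits. The coordinates depend on the particular problem and are built from the orbits of the algorithm, so they offer no computational shortcut. We have not treated noninvertible updates or degenerate critical points. We do not know when the original energy can be kept globally, nor do we have a complete list of invariants which decide whether a damping exists.

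There is a contrast with a classical result in dynamics. Palis (1974) showed that few diffeomorphisms are time-one maps of flows. Being a gradient step in given coordinates is also very restrictive, since the Jacobian must be symmetric at every point. Theorem 2 shows that, once the coordinates are free, this symmetry imposes no condition away from the fixed points beyond the existence of a damping.
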